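# A Constant-Factor Birkhoff Theorem for Large Latin Squares via Local Contention Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the polytope of fractional Latin squares must be shrunk towards its center to fit inside the convex hull of the Latin squares. We show that the factor $1-e^{-1}-\varepsilon$ suffices for all sufficiently large orders, and that no factor above $5/6$ does. The proof is a randomized rounding algorithm for the planar three-index assignment problem with equality constraints and weights of arbitrary sign. For nonnegative weights we improve the performance guarantee for this problem from about $1/6$ to $0.693$. We also obtain a randomized approximation scheme for the largest completable subset of a partial Latin square.

## 1 Introduction

An instance of the planar three-index assignment problem consists of index sets $V_1,V_2,V_3$ of size $n$ and a rational weight $w_t$ for each triple $t\in V_1\times V_2\times V_3$. Fixing two indices defines a *line* of triples, and fixing one defines a *plane*. A *partial Latin square* is a set of triples meeting each line at most once. A *Latin square* meets each line exactly once. We study the problem with equality constraints, whose feasible solutions are the Latin squares:

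$$\max \sum_t w_tx_t, \tag{1}$$
$$\sum_{t\in\lambda}x_t=1\qquad\text{for every line }\lambda, \tag{2}$$
$$x_t\in\{0,1\}\qquad\text{for every triple }t. \tag{3}$$

Let $\Delta_n$ be the polytope of nonnegative solutions of (2), and let $\Lambda_n\subseteq\Delta_n$ be the convex hull of the Latin squares. Both contain the array $u$ with all entries $1/n$, which is the average of all Latin squares. With two indices the corresponding polytopes coincide, by Birkhoff's theorem. With three indices they do not, and we ask the following question.

> Is there a constant $c>0$ such that $c\Delta_n+(1-c)u\subseteq\Lambda_n$ for all large $n$?

Write $OPT$ and $LP$ for the maxima of (1) over $\Lambda_n$ and $\Delta_n$, and let $AVG=w\cdot u$. By the separation theorem, the inclusion holds exactly when $OPT-AVG\ge c\,(LP-AVG)$ for all weights, of either sign.

**Problem Motivation and Applications:** Equalities arise when every slot of a timetable or a rotation must be filled [3, 16]. Under (2), adding a constant to the weights of one line does not change the problem, but it does change the usual approximation ratio. The advantage over a random solution [12], here $w(L)-AVG$, is unaffected. A guarantee in this measure also applies to minimization, by negating the weights.

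**Previous Work:** The problem is NP-hard [9]. Linial and Luria [18] showed that the Latin squares are a vanishing fraction of the vertices of $\Delta_n$; see also [19]. We have not found the question above in the literature.

Most approximation results concern nonnegative weights and the *inequality variant*, where a partial Latin square is acceptable. Gomes, Regis and Shmoys [10] obtained the guarantee $1-e^{-1}$, and Katz-Rogozhnikov and Sviridenko [15] raised it to $0.669$. The recent weighted 3-set packing algorithm of [21] gives $2/3-\varepsilon$. The inequality variant reduces to (1)–(3) by padding with zero weights to order $2n$ [6].

The authors of [15] observe that the optima of the two variants can differ by a factor of two, and they leave the equality variant aside. For that variant Kawase, Roy and Sanpui [16] obtain $(1-e^{-1})/4$ by completing a quarter of a partial solution. Combined with [15], their reduction gives about $0.167$. Hajirasouliha, Jowhari, Kumar and Sundaram [11] gave a $1/4$-approximation for finding the largest subset of a partial Latin square that extends to a Latin square of the same order.

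**Contention Resolution:** The algorithms of [10, 15] choose a random matching in each of $n$ parallel planes and then decide between the triples that compete for a line. We follow this plan, using the fair rule of Feige and Vondrák [7]. We need the outcome to depend only on nearby random choices. For this we merge matchings along short alternating paths, an idea from swap rounding [4] and distributed rounding [8]. We credit the other known tools where they are used.

**Our Results:** Our main theorem answers the question. Throughout, $0<\varepsilon<1/2$, and running times are polynomial for fixed $\varepsilon$.

**Theorem 1** *For every $\varepsilon$ there are $n_0$ and a randomized polynomial time algorithm that, for $n\ge n_0$ and weights of arbitrary sign, outputs a Latin square $L$ with*
$$E\,w(L)-AVG\ \ge\ c\,(LP-AVG),\qquad c=1-e^{-1}-\varepsilon .$$
*Hence $c\Delta_n+(1-c)u\subseteq\Lambda_n$ for $n\ge n_0$. This inclusion is false whenever $5/6<c\le1$ and $n\ge6$.*

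Our second theorem says that a partial Latin square with a roughly feasible fractional completion can be almost entirely retained in a Latin square. Call a nonnegative array $Z$ *$\delta$-balanced* if, for all $d\ne d'$, $A\subseteq V_d$ and $B\subseteq V_{d'}$, the sum of $Z$ over the lines indexed by $A\times B$ is within $\delta n^2$ of $|A||B|$. We identify sets of triples with their indicator arrays.

**Theorem 2** *For every $\varepsilon$ there are $\delta>0$, $n_0$ and a randomized polynomial time algorithm with the following property. Suppose a partial Latin square $P$ of order $n\ge n_0$ satisfies $P\le Z$ for some $\delta$-balanced $Z$. Then, given $P$, the algorithm outputs a Latin square of order $n$ that contains each triple of $P$ with probability at least $1-\varepsilon$.*

**Theorem 3** *For nonnegative weights and every $\varepsilon$, problem (1)–(3) has a randomized polynomial time algorithm with expected value at least $(1-\frac5{6e}-\varepsilon)OPT$, where $1-\frac5{6e}>0.693$. If the triples of positive weight form a partial Latin square, the expected value is at least $(1-\varepsilon)OPT$.*

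With $\{0,1\}$-weights, the last statement improves the guarantee $1/4$ of [11] to $1-\varepsilon$.

Section 2 reduces Theorem 1 to a bound on probabilities, and Section 3 explains our approach. Sections 4, 5 and 6 give the three stages of the algorithm. Section 7 proves Theorems 2 and 3. Two technical proofs and the bound $5/6$ are in the Appendix.

## 2 Basic Algorithm

For an array $x$ and a set $S$ of triples let $x(S)=\sum_{t\in S}x_t$. A line is *free* in a partial Latin square if it contains none of its triples. Asymptotic notation refers to $n\to\infty$ with the other parameters fixed, and is uniform in the input. *With high probability* means with probability $1-o(1)$. All parameters are taken rational. The *default square* is a fixed Latin square with $V_3$ permuted uniformly at random. It contains each triple with probability $1/n$.

We recall the rounding of [10, 15]. Let $y\in\Delta_n$ be optimal. For $i\in V_1$ the matrix $Y_i=(y_{ijk})_{j,k}$ is doubly stochastic. Independently for each $i$, choose a random permutation matrix $\bar Y_i$ with mean $Y_i$, and let $\bar y$ be the resulting set of triples. Only the *columns* $C_{jk}=\{(i,j,k):i\in V_1\}$ can violate (2). Contention resolution keeps at most one triple of $\bar y$ in each column. We will have to extend such a partial solution to a Latin square, and the next lemma says what is required of the extension.

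**Lemma 1** *Let $y\in\Delta_n$ be optimal. Let $L$ be a random Latin square with $Pr(t\in L)\le b/n$ for every $t$ with $y_t=0$. Then $E\,w(L)-AVG\ge(1-b)(LP-AVG)$.*

**Proof.** By linear programming duality there are numbers $p_\lambda$ with sum $LP$ such that $s_t=\sum_{\lambda\ni t}p_\lambda-w_t$ is nonnegative, and is zero when $y_t>0$. Every $x\in\Delta_n$ satisfies $LP-w\cdot x=s\cdot x$. Therefore
$$LP-E\,w(L)=E\,s(L)\le b\,s\cdot u=b\,(LP-AVG).\qquad\square$$

## 3 Intuition Behind Local Contention Resolution

**On the limitations of completing an arbitrary solution.** Let $n$ be even and halve each index set. Place Latin squares of order $n/2$ in two opposite boxes. Together they have $n^2/2$ triples. By (2), every Latin square has exactly $n^2/4$ triples in these two boxes. Thus completing an arbitrary partial solution can lose half of its value. With negative weights, the added triples can also cancel the whole gain.

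**The key technique.** We round so that every line stays free with probability close to $e^{-1}$, independently of all but a bounded number of other lines. The free lines then resemble a random tripartite graph. We can cover almost all of them while using each triple with probability about $e^{-1}/n$, which is what Lemma 1 asks for.

**Making it work.** The weights are unbounded, so the bound of Lemma 1 must hold for every triple outside the support. This includes the triples used to cover the last few lines. We finish with Ryser's extension procedure, applied with random reserved indices and random names for the color classes.

## 4 Local Contention Resolution Scheme

Fix $0<\eta<1/100$ and a power of two $D=2^h\ge4/\eta$. We first make $y$ sparse by the method of Beck and Fiala [1].

**Lemma 2** *For $y\in\Delta_n$ one can find in polynomial time a nonnegative integer array $m$, zero wherever $y$ is zero, with $D-4\le m(\lambda)\le D$ for every line $\lambda$.*

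**Proof.** Start with $(D-2)y$. Each entry is on three lines, so there are fewer lines with at least four nonintegral entries than there are nonintegral entries. Move the nonintegral entries in a direction preserving the sums on these lines until one of them becomes an integer. Repeat until all are integers. The sum on a line changes only after it has at most three nonintegral entries, and each of these then moves by less than one in total. The change in the sum is an integer, so its absolute value is at most two. $\square$

Let $H$ be the graph on the lines in which two lines are adjacent if they share a triple with $m_t>0$. Its degrees are at most $2D$. Give each line its own independent source of randomness. A random subset of the support of $m$ is *local* if the membership of each triple is determined by the sources within bounded distance in $H$ of its lines. In this section, "bounded" means bounded in terms of $\eta$.

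**Lemma 3** *One can sample a local set $\bar P$ whose restrictions to the planes $i\in V_1$ are independent random matchings, such that $q_t=Pr(t\in\bar P)$ satisfies $(1-\eta)m_t/D\le q_t\le m_t/D$.*

**Proof.** Regard the plane $i$ as a bipartite multigraph. Its vertices are the $2n$ lines contained in the plane, and $t$ is an edge of multiplicity $m_t$. By König's theorem it splits into $D$ matchings. Choose $\sigma\in(0,1)$ and an integer $\ell$ with $2\sigma+2(1-\sigma)^\ell\le\eta/h$.

To *merge* matchings $M$ and $M'$, delete each vertex of $M\cup M'$ independently with probability $\sigma$. Discard the remaining components that have more than $2\ell$ vertices. In every other component keep either the edges of $M$ or those of $M'$, according to a fair coin of its first vertex in a fixed order. The result is a matching.

An edge is deleted with probability at most $2\sigma$. It is discarded only if the next $\ell$ vertices in one of the two directions along its path or cycle are all undeleted. Hence, given $M$ and $M'$, the probability that $t$ is in the result lies between $1-\eta/h$ and $1$ times $(M_t+M'_t)/2$. Moreover, the fate of $t$ depends only on coins and edges of $M\cup M'$ at bounded distance from $t$.

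Merge the $D$ matchings in pairs for $h$ rounds, with fresh coins for each merge. Locality and the bounds on $q_t$ follow by induction. Different planes $i$ use disjoint sources. $\square$

**Contention resolution.** Suppose players request an item independently, with probabilities $q_1,\dots,q_s$. The rule of Feige and Vondrák [7] gives the item to one requester, with explicit rational probabilities, so that player $i$ receives it with probability
$$q_i\,\frac{1-\prod_j(1-q_j)}{\sum_jq_j}.$$
Apply this rule to $\bar P$ in each column, using the source of that column. Since $q(C_{jk})\le1$, a triple $t$ wins with probability at least $(1-e^{-1})q_t\ge(1-e^{-1}-\eta)m_t/D$.

Fix a rational $r\in[e^{-1}+2\eta,\ e^{-1}+3\eta]$. Give each triple with $m_t>0$ an independent retention coin from the source of its column. Let $P$ consist of the winners whose coins succeed, with the biases chosen so that $Pr(t\in P)=(1-r)m_t/D$. Each coin succeeds with probability at most $(1-r)/(1-e^{-1}-\eta)\le1-\eta$.

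**Lemma 4** *$P$ is a partial Latin square contained in the support of $y$, with the following properties.*

1. *Each line $\lambda$ is free with probability $\varphi_\lambda\in[r,r+\eta]$.*
2. *For every triple $t$, the probability $\pi_t$ that its three lines are all free is at least $\eta^{3D}$, and it can be computed in polynomial time.*
3. *There is a symmetric and reflexive relation "near" on the lines, with each line near at most $\Gamma=\Gamma(\eta)$ lines, such that the following holds. Given several families of lines, with no line of one family near a line of another, the states (free or not) of the families are mutually independent.*

**Proof.** Item 1 holds because $\varphi_\lambda=1-(1-r)m(\lambda)/D$. The three lines through $t$ carry at most $3D$ triples of the support of $m$, and they are free if all these retention coins fail. This gives the bound in item 2.

The set $P$ is local, so the state of a line is determined by the sources within some bounded distance $\rho$. Call two lines near if their distance in $H$ is at most $2\rho$. This gives item 3. Finally, $q_t$ and $\pi_t$ depend on a bounded number of finite random choices and can be computed by enumeration. $\square$

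## 5 Filling the Free Lines

Given $P$, define
$$z_t=\frac{(1-\eta)\,r}{n\,\pi_t}\quad\text{if the three lines through $t$ are free},\qquad z_t=0\quad\text{otherwise}. \tag{4}$$
Then $E\,z_t\le r/n$, and $z_t\le K/n$ for $K=\eta^{-3D}$.

**Lemma 5** *With high probability every line sum of $P+z$ lies in $[1-5\eta,1]$.*

**Proof.** A line that is not free has sum one. Fix a line $\lambda$. For $t\in\lambda$ let $X_t$ indicate that the other two lines through $t$ are free, and put
$$U=\sum_{t\in\lambda}\frac{rX_t}{n\pi_t}.$$
If $\lambda$ is free, its sum is $(1-\eta)U$. Every term of $U$ is at most $K/n$.

The $2n$ other lines involved are distinct. So for all but at most $\Gamma$ triples $t\in\lambda$, neither of the other two lines is near $\lambda$, and then $\pi_t=\varphi_\lambda E X_t$. Consequently $EU=r/\varphi_\lambda+O(1/n)$, where $1-3\eta\le r/\varphi_\lambda\le1$.

Join two terms of $U$ if a line of one is near a line of the other. This graph has degrees at most $2\Gamma$. By Lemma 4, a proper coloring of it splits the terms into $2\Gamma+1$ classes of mutually independent variables. Hoeffding's inequality in each class gives $|U-EU|\le\eta/2$ with probability $1-e^{-\Omega(n)}$. In that case $1-4\eta\le U\le1+\eta$ for large $n$. A union bound over the $3n^2$ lines finishes the proof. $\square$

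Arrays with small entries can be rounded with almost no loss. This is a form of the nibble theorem [14]. We need some additional properties, so we give a proof, following the martingale approach to online edge coloring [5, 2].

**Lemma 6** *Fix $K$ and $0<\eta<1$. Let $z$ be a nonnegative array with line sums at most one and entries at most $K/n$. One can sample in polynomial time a partial Latin square $N$ such that*

1. *$(1-\eta-o(1))z_t\le Pr(t\in N)\le z_t$ for every triple $t$;*
2. *with high probability, $|N\cap\Pi|\ge z(\Pi)-3\eta n$ for every plane $\Pi$.*

**Proof.** Let $V_1=\{1,\dots,n\}$, $z'=(1-\eta)z$ and $g_{ijk}=1-\sum_{i'<i}z'_{i'jk}\ge\eta$. Process the planes $i$ in order. Put $M_{ijk}=1/g_{ijk}$ if $C_{jk}$ is unused before step $i$, and $M_{ijk}=0$ otherwise.

At step $i$ consider the matrix $v_{jk}=z'_{ijk}M_{ijk}$. If it is not a fractional matching, stop and freeze all values of $M$. Otherwise add to $N$ a random matching in the plane $i$ with marginals $v$ and with at least $\lfloor\sum v_{jk}\rfloor$ edges. This is possible because the bipartite matching polytope with an integer lower bound on the size is an integral flow polytope.

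An unused column stays unused at step $i$ with conditional probability $1-z'_{ijk}/g_{ijk}=g_{i+1,j,k}/g_{ijk}$. Thus $M_{ijk}$ is a martingale in $i$, with mean one and values in $[0,1/\eta]$. It follows that
$$z'_t\,\bigl(1-Pr(\text{stop})/\eta\bigr)\le Pr(t\in N)\le z'_t. \tag{5}$$

Fix a line $\lambda=(i,j,\cdot)$ and consider the martingale $S_a=\sum_kz'_{ijk}M_{ajk}$ for $a\le i$. It starts at $z'(\lambda)$. One step uses at most one column with second index $j$, which lowers $S$ by at most $K/(\eta n)$. Each $M_{ajk}$ rises by at most $1/g_{a+1,j,k}-1/g_{ajk}\le K/(\eta^2n)$. So the increments of $S$ are at most $K/(\eta^2n)$ in absolute value. By Azuma's inequality, $|S_i-z'(\lambda)|\le\eta$ with probability $1-e^{-\Omega(n)}$. The same holds for the lines $(i,\cdot,k)$.

With high probability all these bounds hold together. Then the process never stops, and the sum of $v$ on each such line $\lambda$ is at least $z(\lambda)-2\eta$. With (5) this proves item 1. It also shows that each plane $\Pi$ indexed by $V_1$ receives at least $z(\Pi)-2\eta n-1$ triples.

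The plane $j\in V_2$ receives a triple at step $i$ with conditional probability $\sum_kv_{jk}$, taken as zero once the process stops. By Azuma's inequality, its number of triples is within $\eta n$ of the sum of these probabilities, except with probability $e^{-\Omega(n)}$. The planes indexed by $V_3$ are symmetric, and item 2 follows. $\square$

## 6 Completing the Square

The second and third steps in the next proof are Ryser's extension argument [20].

**Lemma 7** *Fix $0<\alpha<1/10$ and let $n$ be large. Let $R$ be a partial Latin square with at least $(1-\alpha^2/2)n$ triples in every plane. One can sample in polynomial time a Latin square $L$ such that*

1. *$Pr(t\in L)\ge1-4\alpha$ for $t\in R$;*
2. *$Pr(t\in L)\le(f_t+10\alpha)/n$ for $t\notin R$, where $f_t$ is the number of lines through $t$ that are free in $R$.*

**Proof.** Let $a=\lceil\alpha n\rceil$. Independently for $d=1,2,3$, *reserve* a uniformly random $a$-element set $B_d\subseteq V_d$, and let $U_d=V_d\setminus B_d$. Put $R_0=R\cap(U_1\times U_2\times U_3)$.

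The triples of $R$ in a given plane form a matching of size at least $0.99n$. Apply Hoeffding's inequality for sampling without replacement, first to one side and then to the other. With probability $1-e^{-\Omega(n)}$, at least $\alpha^2n/2$ edges of the matching have both ends reserved. In that case at most $2a-\alpha^2n/2$ edges have a reserved end. So with high probability:

$$\text{every plane has at least $n-2a$ triples of $R$ whose other two indices are unreserved.} \tag{6}$$

If (6) fails, output the default square. Otherwise extend $R_0$ in three steps. Each step properly colors the edges of a bipartite graph with $a$ colors, using König's theorem. It then names the colors by a uniformly random bijection with one of the sets $B_d$. An edge together with its color is a new triple.

*Step 1.* Take the pairs in $U_1\times U_2$ whose lines are free in $R_0$. By (6) the degrees are at most $(n-a)-(n-2a)=a$. Applying (6) to the planes $k\in B_3$ shows that there are at least $a(n-2a)$ edges. Exchanging colors along alternating paths makes the sizes of the color classes differ by at most one, so each has size at least $n-2a$. Name the colors by $B_3$. Now every pair in $U_1\times U_2$ is covered, and every $k\in V_3$ is used at least $n-2a$ times.

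*Step 2.* Take the pairs in $U_1\times V_3$ whose lines are still free. The degrees are exactly $a$ on $U_1$ and at most $a$ on $V_3$. Name the colors by $B_2$. Now every plane $i\in U_1$ contains a perfect matching.

*Step 3.* The pairs in $V_2\times V_3$ whose lines are still free form an $a$-regular graph. Name the colors by $B_1$. The result is a Latin square $L\supseteq R_0$.

A triple of $R$ is lost with probability at most $3a/n+o(1)$, which proves item 1.

Now let $t=(t_1,t_2,t_3)\notin R$, and let $\lambda_d$ be the line through $t$ along which the index $d$ varies. The step that uses $B_d$ can add $t$ only if $t_d\in B_d$ and $\lambda_d$ is free in $R_0$. It then does so with conditional probability at most $1/a$. Hence
$$Pr(t\in L)\le\frac{o(1)}n+\frac1a\sum_{d=1}^3Pr(t_d\in B_d,\ \lambda_d\text{ is free in }R_0).$$
If $\lambda_d$ is free in $R$, the probability in the sum is $a/n$. Otherwise $\lambda_d$ contains a triple $t'\in R$ with $t'_d\ne t_d$, and one of the indices of $t'$ must be reserved. Given $t_d\in B_d$, each of them is reserved with probability at most $a/n$. So the probability is at most $3(a/n)^2$. The total is at most $(f_t+9a/n+o(1))/n$. $\square$

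**Proof of Theorem 1.** Put $\alpha=\varepsilon/20$ and $\eta=\alpha^2/16$. Find an optimal $y$, sample $P$ as in Section 4 and define $z$ by (4). If the conclusion of Lemma 5 fails, replace $z$ by zero. Sample $N$ by Lemma 6 and let $R=P\cup N$. This is a partial Latin square, since $N$ uses only lines that are free in $P$. For large $n$, Lemmas 5 and 6 give the following.

1. If $y_t=0$ then $Pr(t\in R)\le E\,z_t\le r/n$.
2. Each line is free in $R$ with probability at most $7\eta$.
3. With high probability every plane has at least $(1-8\eta)n=(1-\alpha^2/2)n$ triples of $R$.

If the event in item 3 occurs, apply Lemma 7. Otherwise output the default square. For every $t$ with $y_t=0$,
$$n\,Pr(t\in L)\le r+21\eta+10\alpha+o(1)\le e^{-1}+\varepsilon .$$
Lemma 1 gives the guarantee, and the inclusion follows by separation. The bound $5/6$ is proved in Appendix C. $\square$

## 7 Nonnegative Weights

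When the weights are nonnegative, the added triples do no harm. We show that locality can then be dropped, so that any contention resolution rule may be used in the basic algorithm. The next lemma takes the place of (4). Its proof, in Appendix A, adapts the regularity argument of Haxell and Rödl [13].

**Lemma 8** *For every $\eta>0$ there are $\delta>0$ and $K$ such that the following holds for large $n$. Let $P$ be a partial Latin square with $P\le Z$ for a $\delta$-balanced $Z$. Then there is an array $z$ with $0\le z_t\le K/n$ such that $P+z$ has line sums at most one and total at least $(1-\eta)n^2$.*

This controls only the total, so a few planes may need repair.

**Lemma 9** *Fix $0<\theta<1/10$. Let $R_1$ be a partial Latin square with at least $(1-\theta^4/8)n^2$ triples. One can sample in polynomial time a partial Latin square $R$ that contains each triple of $R_1$ with probability at least $1-\theta$, and that with high probability has at least $(1-3\theta)n$ triples in every plane.*

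**Proof.** Call a plane *poor* if it has fewer than $(1-\theta)n$ triples of $R_1$. There are at most $3\theta^3n/8$ poor planes. Delete each triple independently with probability $\theta$. Then add triples lying in poor planes for as long as feasibility allows. At most $3\theta^3n^2/8$ triples are added. The planes that are not poor satisfy the claim by Chernoff's bound.

After the deletion, parallel lines are free independently, each with probability at least $\theta$. Consider sets $S\subseteq V_d$ and $T\subseteq V_{d'}$ of size at least $\theta n$, where $d\neq d'$. Except with probability $3\cdot4^ne^{-\theta^3n^2/8}$, every such product $S\times T$ indexes at least $\theta^3n^2/2$ free lines. One of these lines is then still free at the end.

Suppose a poor plane ends with fewer than $(1-\theta)n$ triples. Take for $S$ and $T$ the sets of indices left unmatched in it. A free line indexed by $S\times T$ gives a triple that could still be added, a contradiction. $\square$

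**Proof of Theorem 2.** Put $\alpha=\varepsilon/10$, $\theta=\alpha^2/6$ and $\eta=\theta^4/32$. Take $\delta$ and $K$ from Lemma 8, and find $z$ by linear programming. Round $z$ to $N$ by Lemma 6. With high probability $R_1=P\cup N$ has at least $(1-4\eta)n^2=(1-\theta^4/8)n^2$ triples. Apply Lemma 9 and then Lemma 7. If any hypothesis fails along the way, output the default square. Each triple of $P$ survives with probability at least $1-\theta-4\alpha-o(1)\ge1-\varepsilon$. $\square$

We now return to the set $\bar y$ of Section 2.

**Lemma 10** *Fix $\delta>0$. For every $t$ with $y_t>0$, conditioned on $t\in\bar y$, the array $\bar y$ is $\delta$-balanced with probability $1-O(1/n)$.*

**Proof.** Only the columns need checking. The matrices $F_i=\bar Y_i-Y_i$ are independent, with mean zero and operator norm at most two. The error on $A\times B$ is at most $n\|\sum_iF_i\|$.

Let $F=\sum_{i\ne t_1}F_i$, which is unaffected by the conditioning. In the expansion of $E\operatorname{tr}(FF^TFF^T)$, a term vanishes if some index occurs in it exactly once. At most $3n^2$ terms remain, each at most $16n$. Hence $E\|F\|^4\le48n^3$, and Markov's inequality gives $Pr(\|F\|+2>\delta n)=O(1/n)$. $\square$

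**Lemma 11** *Let $w\ge0$ and let $y$ be a vertex of $\Delta_n$. Run the basic algorithm with a uniformly random one of the three index sets in the role of $V_1$. Let $P$ keep a heaviest triple of $\bar y$ in each column that meets $\bar y$. Then $E\,w(P)\ge(1-\frac5{6e})\,w\cdot y$.*

The proof is in Appendix B.

**Proof of Theorem 3.** If $n$ is below a constant depending on $\varepsilon$, enumerate all Latin squares. Otherwise find an optimal vertex $y$, sample $P\subseteq\bar y$ as in Lemma 11, and apply Theorem 2 with $\varepsilon/2$. By Lemma 10,
$$Pr(t\in L)\ge(1-\varepsilon/2)\bigl(Pr(t\in P)-O(1/n)\,y_t\bigr)\ge Pr(t\in P)-\varepsilon y_t .$$
Thus $E\,w(L)\ge E\,w(P)-\varepsilon LP$, and Lemma 11 gives the first claim. If the triples of positive weight form a partial Latin square, each of them is kept whenever it lies in $\bar y$. Then $E\,w(P)=LP$, which gives the second claim. $\square$

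## 8 Conclusion

For large $n$, the best constant $c$ with $c\Delta_n+(1-c)u\subseteq\Lambda_n$ lies between $1-e^{-1}-o(1)$ and $5/6$, and its value remains open. The dependent scheme of [15] and the scheme of Lemma 11 both beat $1-e^{-1}$. However, both use random choices that affect whole planes, so Section 5 does not apply to them. Our thresholds $n_0$ are very large, especially where the regularity lemma is used, and it would be useful to have algorithms for moderate orders.

## A Proof of Lemma 8

Let $G$ be the tripartite graph on $V_1\cup V_2\cup V_3$ whose edges are the index pairs of the free lines of $P$. Take $\gamma$ to be a small multiple of $\eta$, and let $\xi=\gamma^4/30$. Write $e(A,B)$ for the number of edges between $A$ and $B$, and $d_{AB}$ for their density. A pair $(A,B)$ is *$\xi$-regular* if all subsets of relative size at least $\xi$ span a density within $\xi$ of $d_{AB}$.

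By the regularity lemma [17], each $V_d$ can be split into $q\le Q(\xi)$ parts, with sizes differing by at most one, so that all but $\xi q^2$ pairs of parts from different index sets are $\xi$-regular. Call such a pair *good* if it is regular and has density at least $\gamma$. Call a box $A\times B\times C$ good if its three pairs are good.

Put $\delta=\gamma^2/(4Q^2)$, so that $\delta n^2\le\gamma^2|A||B|$ for all pairs of parts. Let $W=Z-P\ge0$. The sum of $W$ over the lines indexed by $A\times B$ is at most $e(A,B)+\gamma^2|A||B|$. For a good pair this gives
$$\sum_CW(A\times B\times C)\le(1+\gamma)\,e(A,B). \tag{7}$$
Summing the same bound over the other pairs shows that $W$ has mass $O(\gamma)n^2$ outside the good boxes, with an absolute implied constant. So its mass in the good boxes is at least $n^2-|P|-O(\gamma)n^2$.

Fix a good box and let $T=d_{AB}d_{AC}d_{BC}|A||B||C|$. Call an edge between $A$ and $B$ *heavy* if it lies in more than $(1+\gamma)d_{AC}d_{BC}|C|$ triangles of the box. Define heavy edges of the other two pairs in the same way.

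Two applications of regularity show that all but $4\xi|A||B|$ pairs in $A\times B$ have between $(d_{AC}-\xi)(d_{BC}-\xi)|C|$ and $(d_{AC}+\xi)(d_{BC}+\xi)|C|$ common neighbors in $C$. The same is true for the other two pairs. Hence the box has at least $(1-6\xi/\gamma)T$ triangles. At most $12\xi|A||B||C|\le12\xi T/\gamma^3$ of them contain a heavy edge. So at least $(1-\gamma)T$ triangles have no heavy edge. Give each of these the value
$$z_t=\frac{W(A\times B\times C)}{(1+\gamma)^2\,T}.$$
Do this in every good box, and set $z_t=0$ for all other triples.

An edge between $A$ and $B$ receives at most $W(A\times B\times C)/((1+\gamma)e(A,B))$ from the box $A\times B\times C$. By (7) it receives at most one in total. Lines that are not free receive nothing. Inequality (7) also gives $z_t\le1/(\gamma^2|C|)\le K/n$ for $K=2Q/\gamma^2$. Finally, the total of $z$ is at least $(1-\gamma)/(1+\gamma)^2$ times the mass of $W$ in the good boxes. This is at least $n^2-|P|-O(\gamma)n^2$, as required. $\square$

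## B Proof of Lemma 11

For a subset $T$ of a line let $\operatorname{cov}(T)=1-\prod_{t\in T}(1-y_t)$. For $x\ge0$ let $S_x=\{t:y_t>0,\ w_t>x\}$. Each line is a column with probability $1/3$, and its triples then enter $\bar y$ independently. Therefore
$$E\,w(P)=\frac13\int_0^\infty\sum_\lambda\operatorname{cov}(S_x\cap\lambda)\,dx,\qquad w\cdot y=\int_0^\infty y(S_x)\,dx .$$
It suffices to show, for every subset $S$ of the support of $y$, that
$$\sum_\lambda\operatorname{cov}(S\cap\lambda)\ge\Bigl(3-\frac5{2e}\Bigr)y(S). \tag{8}$$

Since $y$ is a vertex, the line incidence vectors of the triples in its support are linearly independent. So any $s$ of these triples meet at least $s$ lines. By Hall's theorem we can assign to them distinct lines $\lambda(t)\ni t$.

Put $\beta=1/(2e)$, $\kappa=1-e^{-1}-\beta/3$ and $\psi(\mu)=1-e^{-\mu}-\kappa\mu$. For a subset $T$ of a line, let $\mu=y(T)\le1$ and $b=\sum_{t\in T}y_t^2\le1$. The Cauchy–Schwarz inequality gives $\sum_{t\in T}y_t^3\ge b^2$. Hence
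$$\prod_{t\in T}(1-y_t)\le e^{-\mu-b/2-b^2/3}\le e^{-\mu}(1-b/2),$$
where we used $-\ln(1-x)\le x+x^2$ for $0\le x\le1/2$. Consequently
$$\operatorname{cov}(T)\ge\kappa\mu+\beta b+\psi(\mu).$$

The function $\psi$ is concave, with $\psi(0)=0$ and $\psi(1)=\beta/3$. So $\psi(\mu)\ge0$, and $\psi(\mu)\ge\min\{\psi(y_t),\beta/3\}$ for every $t\in T$. Use the second bound on the lines $\lambda(t)$ with $t\in S$, and the first on all other lines. The left side of (8) is then at least
$$\sum_{t\in S}\Bigl(3\kappa y_t+3\beta y_t^2+\min\{\psi(y_t),\beta/3\}\Bigr).$$

For $x\in[0,1]$ we have $3\beta x^2+\beta/3\ge2\beta x$. We also have $3\beta x^2+\psi(x)\ge2\beta x$, because $\psi(x)\ge(1-\kappa)x-x^2/2$, $1-\kappa\ge2\beta$ and $3\beta\ge1/2$. So each summand is at least $(3\kappa+2\beta)y_t=(3-\frac5{2e})y_t$, which proves (8). $\square$

## C The Bound 5/6

The example is in the spirit of the two-player integrality gap examples for allocation problems [7]. Let $V_d=\{1,\dots,n\}$ with $n\ge6$, and call the indices $1,2,3$ *small*. In the plane $i=1$ take the six triples given by the two 3-cycles on the small indices. In the plane $i=2$ take the six triples given by the transpositions $(12)$ and $(13)$. Let $S$ be this set of twelve triples.

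In each of the two planes, the six triples form a 6-cycle whose only perfect matchings are the two given permutations. A 3-cycle and a transposition of three elements always agree at one point. So a Latin square contains at most five triples of $S$.

Put $y_t=1/2$ on $S$ and zero on the other triples with three small indices. All line sums are at most one. We extend $y$ to a point of $\Delta_n$ in three rounds. In rounds $1,2,3$ we treat the lines with respectively two, one and no small fixed indices. Each such line spreads its deficit equally over its $n-3$ triples whose varying index is not small.

Before round 2, the sum on a line with one small fixed index is $(3-s)/(n-3)\le1$, where $s$ is the original mass in the plane of that index. Before round 3, the sum on every remaining line is $\bigl(3-\frac3{n-3}\bigr)/(n-3)\le1$. So the deficits are nonnegative, and different lines prescribe the same value for a common triple.

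Thus $y\in\Delta_n$ and $y(S)=6$. For $5/6<c\le1$, the point $cy+(1-c)u$ has mass greater than five on $S$, so it is not in $\Lambda_n$. $\square$
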